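# When vanishing influence secures the wisdom of crowds

Claude

*Autonomous unpublished manuscript*

**Under linear averaging of unbiased estimates, a large crowd is wise exactly when no member retains a fixed share of influence. We determine what becomes of this principle when social influence is any monotone, unit-free process, possibly nonlinear. The estimates are independent and identically distributed, with a density that is positive and continuous on an interval. With no assumption on their tails, we prove that the collective estimate can fail to concentrate for only two reasons: the influence of a particular agent, or the influence of the extreme estimates. The second is absent for every process if and only if both tails of the log-estimates satisfy Gnedenko's stability condition. Log-normal estimates satisfy it; log-Laplace and Pareto estimates do not. For these three families we also find the exact worst case. As $N\to\infty$, among processes that give no agent more than a share $1/N$ of influence, adopting the highest of $N$ estimates produces the largest deviations above the median. For log-normal estimates, all processes with vanishing influence that treat high and low estimates alike share one phase diagram for beating the simple average.**

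## 1 Introduction

In the DeGroot model, agents repeatedly average their neighbors' estimates [1]. Golub and Jackson showed that, for unbiased estimates, the resulting consensus approaches the truth if and only if the largest individual influence vanishes [2]. This criterion is the main theoretical argument for decentralized deliberation.

Almaatouq, Rahimian, Burton and Alhajri argued that centralization must be judged together with the distribution of the initial estimates [3]. For Pareto, log-Laplace and log-normal estimates, they bounded from below the probability that a centralized average beats the simple average. They attributed the effect to a catastrophe principle, whereby a few very large errors dominate a sum. Their analysis, like later work [4, 5], uses weights that do not depend on the estimates.

People, however, respond to an opinion according to how far it lies from their own [6]. Cerreia-Vioglio, Corrao and Lanzani model nonlinear updating by monotone, translation-invariant rules [7]. They give a sufficient condition for wisdom that assumes bounded symmetric errors and requires influences, maximized over opinion profiles, to vanish quickly enough. Such a condition excludes heavy tails. It also excludes the median, under which every agent is decisive at some profile.

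The closest mathematical results concern influences in product spaces. Keller, Mossel and Sen proved sharp-threshold bounds, optimal up to constant factors, for Gaussian and related measures [8]; see also [9]. Austin showed that, on suitably connected compact spaces, functions that are Lipschitz in the maximum norm essentially depend on few coordinates [10]. In substance, these works show that vanishing influence implies concentration for Gaussian and for bounded errors. Bobkov and Houdré characterized when all such functions have fluctuations bounded uniformly in the dimension [11].

Here we ask *for which distributions centralization alone decides whether a crowd is wise, and what else decides it when centralization does not*. We answer both questions for monotone, unit-free processes. We then compute the asymptotically exact worst-case upward fluctuations for the three distributions of [3].

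## 2 Theoretical Model

A group of $n$ agents estimates a positive quantity $\theta$. The initial estimates $\mathbf a_{i,0}$ are independent and identically distributed, and $\mathbf y_i=\log(\mathbf a_{i,0}/\theta)$ is the error of agent $i$. Throughout, the distribution $F$ of the errors has a density that is positive and continuous on an open interval, bounded or not, and zero outside it. For log-normal, log-Laplace and Pareto estimates, $\mathbf y_i$ is $\mu$ plus $\sigma$ times a standard Gaussian, Laplace or exponential variable.

An *influence process* is a map $T:\mathbb R^n\to\mathbb R$ that is nondecreasing in each coordinate and satisfies
$$T(y_1+c,\dots,y_n+c)=T(y)+c .$$
The collective estimate is $\theta e^{T(\mathbf y)}$. Thus raising one estimate never lowers the outcome, and the unit of measurement is irrelevant.

Weighted arithmetic and geometric means, weighted medians and trimmed means are influence processes. The class is closed under composition and pointwise limits. It therefore contains any number of rounds of such rules on any network, and the consensus if they always reach one.

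The partial derivatives of $T$ exist almost everywhere, are nonnegative and sum to one. We define the *influence* of agent $i$ and the *centralization* of $T$ by
$$w_i=\mathbb E\,\partial_iT(\mathbf y),\qquad \omega(T)=\max_i w_i .$$
For DeGroot averaging of log-estimates, $w$ is the usual centrality vector.

A process is *egalitarian* if it is invariant under a transitive group of permutations of the agents, in which case $\omega=1/n$. It is *neutral* if $T(-y)=-T(y)$. The simple average of the raw estimates is egalitarian but not neutral.

A sequence $T_n$, indexed by group size, is *concentrated* if $T_n(\mathbf y)$ minus its median tends to zero in probability. It is *wise* if $T_n(\mathbf y)\to0$ in probability. For neutral processes and errors symmetric about zero, these properties coincide.

Finally, fix $0<\alpha<1/2$ and let $M=[F^{-1}(\alpha),F^{-1}(1-\alpha)]$. The errors outside $M$ form the *fringe*. The *clipped profile* $\mathbf c_\alpha$ moves each fringe error to the nearest endpoint of $M$. The profile $\mathbf y^\alpha$ instead redraws each fringe error independently from the tail in which it lies. The *fringe influence* is
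$$\kappa_\alpha(T)=\mathbb E\min\{1,|T(\mathbf y)-T(\mathbf y^\alpha)|\}.$$
It *vanishes* along a sequence if $\inf_\alpha\limsup_n\kappa_\alpha(T_n)=0$.

## 3 Results

**Two obstructions to concentration.** Our first result needs no assumption on the tails of $F$ (see SI section S1).

**Theorem 1.** *Let $T_n$ be any sequence of influence processes.*

*(a) If $\omega(T_n)\to0$, then for every $\alpha$,*
$$\sup_\psi\ \operatorname{Var}\,\mathbb E\big[\psi(T_n(\mathbf y))\mid\mathbf c_\alpha\big]\to0,$$
*where $\psi$ ranges over the nondecreasing 1-Lipschitz maps $\mathbb R\to[0,1]$.*

*(b) The sequence is concentrated if and only if both its centralization and its fringe influence vanish.*

Part (a) is a catastrophe principle for nonlinear influence. Suppose an observer knows every moderate estimate, and also knows which agents lie in each tail. In a large decentralized crowd, this tells her asymptotically nothing about the collective error.

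Part (b) suggests a remedy. Before deliberation, clip the estimates at their empirical quantiles of fixed orders $2\alpha$ and $1-2\alpha$, with $\alpha<1/4$. With probability tending to one, redrawing the fringe leaves the result unchanged. For processes that begin this way, vanishing centralization implies concentration however heavy the tails are.

**When centralization alone decides.** We say that $F$ has *stable extremes* if, for every $c>0$,
$$\frac{1-F(y+c)}{1-F(y)}\to0\qquad\text{and}\qquad\frac{F(y-c)}{F(y)}\to0$$
as $y$ approaches the upper and the lower end of the support, respectively. This is Gnedenko's condition for the sample maximum and minimum to concentrate [12]. It turns out to govern all influence processes (see SI section S2).

**Theorem 2.** *The following are equivalent.*

*(i) $F$ has stable extremes.*

*(ii) A sequence of influence processes is concentrated if and only if its centralization vanishes.*

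*(iii) The midrange $(\max_i y_i+\min_i y_i)/2$ is concentrated.*

*Moreover, every neutral sequence with vanishing centralization is wise if and only if $F$ is symmetric about zero and has stable extremes.*

The Golub–Jackson criterion thus extends to all neutral processes for log-normal estimates with median $\theta$. It fails for log-Laplace and Pareto estimates at every $\sigma>0$.

**The worst decentralized process.** Write $\mathbf y_i=Q(\mathbf L_i)$, where $Q$ is increasing and the $\mathbf L_i$ are independent with the Laplace density $\lambda(u)=e^{-|u|}/2$. Then $Q'$ is the ratio of the smaller tail probability of $F$ to its density. Define
$$W_\ell(u)=\min\Big\{1,\frac{|u|+2\log\ell}{\ell}\Big\},\qquad s(\ell)=\sup_u W_\ell(u)\,Q'(u).$$
Let $\xi_p(T)$ be the $p$-quantile of $T(\mathbf y)$. For $p\ge1/2$, put $z(p)=\log\log2-\log\log(1/p)$ and $z(1-p)=-z(p)$. The next result is proved in SI sections S3 and S4.

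**Theorem 3.** *(a) For every $\varepsilon>0$ there is $\ell_0$, depending only on $\varepsilon$, with the following property. If $Q'$ is bounded, $\ell\ge\ell_0$ and $\omega(T)\le e^{-\ell}$, then for all $0<p<p'<1$,*
$$\xi_{p'}(T)-\xi_p(T)\le s(\ell)\big[(1+\varepsilon)(z(p')-z(p))+\varepsilon\big].$$

*(b) For log-normal estimates $s(\ell)\sim\sigma/\sqrt{2\ell}$. For log-Laplace and Pareto estimates $s(\ell)=\sigma$. In all three cases, for fixed $1/2\le p<p'<1$,*
$$\lim_{N\to\infty}\ \sup_{T:\ \omega(T)\le1/N}\frac{\xi_{p'}(T)-\xi_p(T)}{s(\log N)}=z(p')-z(p).$$
*The supremum is over all group sizes, and the maximum of $N$ estimates attains the limit.*

For these distributions, no network or updating rule strays further above its median, asymptotically, than a group of the same centralization that follows its highest estimate. On the log scale the simple average is within $\log n$ of the maximum. So when the dispersion grows fast enough that $s(\log n)/\log n\to\infty$, the decentralized baseline of [3] itself attains this worst case.

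**When influence beats the simple average.** Following [3], let $\Omega_n$ be the probability that the collective estimate is strictly closer to $\theta$ than the simple average of the initial estimates.

**Corollary.** *Let the estimates be log-normal.*

*(a) Fix $\mu$ and $\sigma$, and put $\mu^*=-\log\frac{1+e^{\sigma^2/2}}2$. Every neutral sequence with vanishing centralization has $\Omega_n\to1$ if $\mu>\mu^*$, and $\Omega_n\to0$ if $\mu<\mu^*$.*

*(b) Let $\mu=0$ and $\sigma=\sigma_n$. Every neutral egalitarian sequence is wise if and only if $\sigma_n=o(\sqrt{\log n})$.*

Influence therefore helps under overestimation or high dispersion, as in [3], but here it needs no centralization to do so. The scale $\sqrt{\log n}$, at which the log-normal bound of [3] changes behavior, is also the threshold for the whole class of neutral egalitarian processes. Log-Laplace estimates have no common phase diagram (see SI section S4.3).

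## 4 Discussion

These results give a precise form to the claim that the effect of network structure depends on the estimation context. With stable extremes, centralization alone determines whether the collective estimate concentrates. Otherwise one further quantity is needed, the fringe influence, and the two together suffice. The boundary separates the log-normal and log-Laplace models, both of which are fitted to human estimates.

Theorems 1, 2 and 3(a) apply equally to additive errors $\mathbf a_{i,0}-\theta$ and to rules that commute with adding a constant. On that scale, log-normal estimates do not have stable extremes.

Keller, Mossel and Sen asked which monotone, transitive test of a Gaussian mean has the lowest power [8, Section 1.1]. Theorem 3 gives a partial answer. The test based on the maximum is asymptotically the worst wherever its power is at most $1/2$ (see SI section S4.4).

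Our analysis has limits. It assumes independent estimates, and monotonicity excludes bounded-confidence rules. Without symmetry, $\omega$ depends on the updating rules and on $F$ as well as on the graph. We do not claim that Theorem 3 is sharp for quantiles on opposite sides of the median, or within the class of neutral processes.

## Materials and Methods

**Cited inequalities.** We use two standard facts.

First, every finite probability space has a constant $\rho\in(0,1)$ such that $\|N_\rho g\|_2\le\|g\|_{4/3}$ on all of its powers. Here $N_\rho$ multiplies each Efron–Stein component $g_S$ by $\rho^{|S|}$ [13, Chapter 10].

Second, a Lipschitz function $h$ of independent standard exponential variables satisfies $\operatorname{Var}h\le4\,\mathbb E|\nabla h|^2$ [14].

**Origins of the method.** Section S1 adapts the hypercontractive method of [15, 16, 17]. Section S3 uses Bobkov's idea of tensorizing a one-dimensional inequality for a concave profile [18] and Gross's differentiation of norms [19]. Hypercontractivity for erasures of fair bits was studied in [20]. Rossignol obtained an asymptotically optimal constant for biased bits with the profile $p(1-p)$ [21]. Theorem 3 requires a larger profile, and many different biases at once.

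# Supplementary Information

Sections S1 and S2 prove Theorems 1 and 2. Section S3 derives an isoperimetric inequality. Section S4 deduces Theorem 3 and the applications.

**Preliminary notation.** We write $\|\cdot\|$ for the $L^2$ norm. For a compact interval $K$ in the interior of the support, $c_K>0$ is the minimum of the density on $K$. For a nondecreasing function $f$, $\operatorname{osc}_{i,K}f$ is its increase as coordinate $i$ crosses $K$.

Every influence process is 1-Lipschitz in the maximum norm. Its level sets meet each line parallel to $(1,\dots,1)$ once, so $T(\mathbf y)$ has no atoms. The support of $T(\mathbf y)$ is an interval, so its quantiles are unique.

## S1 The two obstructions

### S1.1 Reduction to a finite space

Fix $\alpha$ and let $f=\psi\circ T$. No bound below depends on $\psi$. Since $0\le\partial_if\le\partial_iT$,
$$\mathbb E\operatorname{osc}_{i,K}f\le w_i/c_K. \tag{S.1}$$

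Partition the support into cells: the two tails, and finitely many subintervals of $M$, each of probability at most $d$. Let $P$ denote averaging over cells, and let $P_i$ apply it in coordinate $i$. Put
$$f^c=\mathbb E[f\mid\mathbf c_\alpha],\qquad g=P_1\cdots P_nf=P_1\cdots P_nf^c.$$

Along any coordinate, $f^c$ is constant on each tail cell. On any other cell its variance is at most its oscillation, because $0\le f^c\le1$. The $P_i$ are commuting orthogonal projections, so (S.1) gives
$$\|f^c-g\|^2\le\sum_i\|f^c-P_if^c\|^2\le d\sum_i\frac{w_i}{c_M}=\frac d{c_M}. \tag{S.2}$$
It therefore suffices to show that $\operatorname{Var}g\to0$ for each fixed partition.

### S1.2 Controlling the tails

Let $K$ be a compact interval whose complement has probability $\beta$, with $0<\beta\le\alpha/4$ and $c_K>0$. Then $K\supset M$.

For a bounded nondecreasing function $h$ of one variable, write $h=u+v$, where $u(y)$ is the value of $h$ at the point of $K$ nearest to $y$. The function $v$ vanishes on $K$. Cauchy–Schwarz on the two tail cells gives $\|Pv\|\le\sqrt{\beta/\alpha}\,\|v\|$. Since $\sqrt{\beta/\alpha}\le1/2$,
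$$\|Pv\|\le2\sqrt{\beta/\alpha}\,\|v-Pv\|\le2\sqrt{\beta/\alpha}\,\big(\|h-Ph\|+\operatorname{osc}_Kh\big).$$
The standard deviation of $Pu$ is at most $\operatorname{osc}_Kh$. Hence
$$\operatorname{Var}(Ph)\le8(\operatorname{osc}_Kh)^2+8(\beta/\alpha)\|h-Ph\|^2. \tag{S.3}$$

Let $D_ig$ be $g$ minus its average over coordinate $i$. We use (S.3) twice, to bound
$$A=\sum_i\|D_ig\|^2,\qquad B=\sum_i\|D_ig\|_1^2 .$$

First apply (S.3) along coordinate $i$ to $h_i=(\prod_{k\ne i}P_k)f$, with a fixed interval $K_0$ for which $\beta=\alpha/4$. The functions $h_i-P_ih_i$ are projections of $f$ onto mutually orthogonal subspaces, so their squared norms sum to at most one. Using $\operatorname{osc}^2\le\operatorname{osc}$ and (S.1), we get
$$A\le8/c_{K_0}+2. \tag{S.4}$$

Next apply (S.3) to $\varphi_i=\mathbb E[f\mid\mathbf y_i]$. Let $\delta_i$ be the difference between the values of $P\varphi_i$ on the top and bottom cells. Since $g$ is monotone, $\|D_ig\|_1\le\delta_i$. Also $\operatorname{Var}(P\varphi_i)\ge\alpha\delta_i^2/2$. Because $\sum_i\operatorname{Var}\varphi_i\le1$ and $\sum_iw_i^2\le\omega$,
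$$B\le\frac{16}\alpha\Big(\frac{\omega}{c_K^2}+\frac\beta\alpha\Big).$$
As $\beta$ can be arbitrarily small, $\omega\to0$ implies $B\to0$.

### S1.3 Proof of Theorem 1

Split the Efron–Stein expansion of $g$ at degree $k$. Hypercontractivity, the bound $\|\cdot\|_{4/3}^2\le\|\cdot\|_1\|\cdot\|_2$ and Cauchy–Schwarz give
$$\operatorname{Var}g\le\frac Ak+\rho^{-2k}\sum_i\|N_\rho D_ig\|^2\le\frac Ak+\rho^{-2k}\sqrt{AB}.$$
Let $n\to\infty$ and then $k\to\infty$, using (S.4). Finally let $d\to0$ in (S.2). This proves part (a).

Given $\mathbf c_\alpha$, the profiles $\mathbf y$ and $\mathbf y^\alpha$ are independent and identically distributed. Thus
$$\operatorname{Var}f\le\operatorname{Var}f^c+\kappa_\alpha(T)/2.$$
If both centralization and fringe influence vanish, then $\sup_\psi\operatorname{Var}\psi(T_n)\to0$. Take for $\psi$ the unit ramps that begin and end at the median. Each is constant with probability at least $1/2$, so $T_n$ is concentrated.

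Conversely, suppose $T_n$ is concentrated. Then $\kappa_\alpha(T_n)\to0$, because $\mathbf y^\alpha$ has the law of $\mathbf y$.

Fix $K$ and redraw $\mathbf y_i$. With a fixed positive probability, independently of the other coordinates, the old and new values lie on opposite sides of $K$. In that event $T_n$ changes by at least $\operatorname{osc}_{i,K}T_n$. This oscillation therefore tends to zero in probability, uniformly in $i$. It is bounded by the length of $K$, so its mean tends to zero as well. Now
$$w_i\le\big(\max_KF'\big)\,\mathbb E\operatorname{osc}_{i,K}T_n+\mathbb P[\mathbf y_i\notin K].$$
Enlarging $K$ gives $\omega(T_n)\to0$. ∎

## S2 Stable extremes

We first note that $F$ has stable extremes if and only if
$$e_R:=\sup_{|u|\ge R}\big(Q(u+1)-Q(u)\big)\to0\quad\text{as }R\to\infty. \tag{S.5}$$
Indeed, for $u\ge0$ and $y=Q(u)$, the upper tail ratio is at most $e^{-k}$ exactly when $Q(u+k)-Q(u)\le c$. The lower tail is handled in the same way.

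**(i) implies (ii).** Take $\alpha=e^{-R}/2$. Let $\tilde Q$ agree with $Q$ on $[-R,R]$ and at the points $\pm(R+k)$, $k=1,2,\dots$, and be linear in between. Then $|Q-\tilde Q|\le e_R$, and $\tilde Q'\le e_R$ outside $[-R,R]$.

Given $\mathbf c_\alpha$, the excesses $|\mathbf L_i|-R$ of the fringe are independent standard exponentials. As a function of them, $T(\tilde Q(\mathbf L))$ has gradient of norm at most $e_R$. Its conditional variance is thus at most $4e_R^2$. Returning from $\tilde Q$ to $Q$, we obtain for every process
$$\kappa_\alpha(T)\le(2+\sqrt8)\,e_R.$$
So the fringe influence always vanishes, and Theorem 1 gives (ii).

**(ii) implies (iii).** The midrange has $\omega=1/n$.

**(iii) implies (i).** Let $u\to\infty$ with $n/e^u\to1$. The numbers of $\mathbf L_i$ in $(-\infty,-u)$, $(u,u+1)$ and $(u+1,\infty)$ converge to independent Poisson variables with positive means. Hence both events
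$$\{\max_i\mathbf L_i\le u,\ \min_i\mathbf L_i\le-u\},\qquad\{\max_i\mathbf L_i\ge u+1,\ \min_i\mathbf L_i\ge-u\} \tag{S.6}$$
have probability bounded away from zero. Every value of the midrange on the second exceeds every value on the first by at least $(Q(u+1)-Q(u))/2$. Concentration forces this difference to vanish. Reflection treats the lower tail, and (S.5) follows.

**Wisdom.** If $F$ is symmetric about zero, a neutral process has median zero, so (ii) gives wisdom.

Conversely, suppose every neutral sequence with vanishing centralization is wise. Then (iii) holds. For $0<p<1/2$, the average of the $\lceil pn\rceil$-th smallest and $\lceil pn\rceil$-th largest errors is neutral and egalitarian. It converges to $(F^{-1}(p)+F^{-1}(1-p))/2$, which must therefore be zero. Hence $F$ is symmetric about zero. ∎

## S3 The main proposition

### S3.1 A concave profile

Let $J(p)=-p\log p$ on $[1/2,1]$, and $J(1-p)=J(p)$. Then $J$ is concave and $z'=1/J$.

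Fix $0<\gamma\le1/8$. Define $J_\gamma$ by replacing $J$ on $[1/2-\gamma,1/2+\gamma]$ with the parabola tangent to it at both endpoints. On $[0,1/2)$, the derivative $J'(p)=1+\log(1-p)$ is positive and concave, so $0\le J_\gamma'\le J'\le1$ there. Since $J\ge1/4$ on the modified interval,
$$(1-4\gamma)J\le J_\gamma\le J,\qquad 0\le-J_\gamma''\le1/\gamma. \tag{S.7}$$

We also have
$$J_\gamma(a)+(1-a)J_\gamma'(a)\le1-a.$$
For $a<1/2$ this holds because $J$ satisfies it with equality. For $a\ge1/2$ it holds because $J_\gamma'(a)\le0$ and $J(a)\le1-a$.

Let $0\le a\le b\le1$, $\Delta=b-a$ and $0\le t\le1/2$. By concavity,
$$J_\gamma(a+t\Delta)-(1-t)J_\gamma(a)-tJ_\gamma(b)\le t\,\big[J_\gamma(a)+J_\gamma'(a)\Delta-J_\gamma(b)\big].$$
The bracket is at most $\Delta^2/\gamma$ by (S.7). It is also convex in $b$, zero at $b=a$ and at most $1-a$ at $b=1$, so it is at most $\Delta$.

Now $\min\{\Delta,\Delta^2/\gamma\}\le\gamma^{-2\gamma}\Delta^{1+2\gamma}$. Using the symmetry of $J_\gamma$ for $t>1/2$, we obtain for all $t\in[0,1]$
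$$J_\gamma(a+t\Delta)-(1-t)J_\gamma(a)-tJ_\gamma(b)\le\gamma^{-2\gamma}\min\{t,1-t\}\,\Delta^{1+2\gamma}. \tag{S.8}$$

### S3.2 Erasing biased bits

Consider finitely many independent bits $\mathbf x_j$. Let $\pi_j\in(0,1/2]$ be the probability of the rarer value of bit $j$. Put
$$q=1+2\gamma,\qquad\tau_0=\frac\gamma{1+\gamma},\qquad r_j=\frac{\log(1/\pi_j)}{1-4\gamma}+\frac2{\gamma^2}.$$

Start with one bit, with parameters $\pi$ and $r$. For $p\in[1+\gamma,q]$, let $\beta=1-1/p$, so that $\tau_0\le\beta\le2\gamma$. We claim that
$$u\log u-u+1\le r\,\big[(1-\beta)u+\beta-u^{1-\beta}\big],\qquad0\le u\le1/\pi. \tag{S.9}$$
The left side and the bracket are convex, and both vanish with their first derivatives at $u=1$. There are two cases.

- On the interval where $u^\beta\le1/\beta$, the ratio of their second derivatives is $u^\beta/(\beta(1-\beta))\le p/\beta^2\le2/\gamma^2$.
- Where $u^\beta>1/\beta$, the bracket is at least $(1-4\gamma)u$, and the left side is at most $u\log(1/\pi)$.

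This proves (S.9).

Let $g\ge0$ be a function of the bit with $\mathbb Eg=1$, and put $H(p)=\|g\|_p^q$. The variable $u=g^p/\mathbb Eg^p$ is at most $1/\pi$. Taking expectations in (S.9) gives
$$\mathbb E[u\log u]\le r\big(1-1/\|g\|_p\big)\le r\big(1-1/H(p)\big).$$
Therefore
$$H'(p)=\frac{qH(p)}{p^2}\,\mathbb E[u\log u]\le\frac{qr}{p^2}\,(H(p)-1).$$
Integrating from $p$ to $q$ gives $H(q)-1\le e^{r\tau}(H(p)-1)$, where $\tau=q/p-1$ ranges over $[0,\tau_0]$. By homogeneity, every $g\ge0$ satisfies
$$e^{-r\tau}\,\mathbb Eg^q+(1-e^{-r\tau})(\mathbb Eg)^q\le\|g\|_p^q .$$

Consider the positive operator that keeps the bit with probability $e^{-r\tau}$ and otherwise averages over it, with the choice recorded as an extra variable. We have shown that it is a contraction from $L^p$ to $L^q$. Since $p\le q$, Minkowski's integral inequality shows that tensor products of these operators are contractions too.

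So let the random set $\mathbf S$ contain each $j$ independently with probability $e^{-r_j\tau}$. Any function $g$ of the bits with values in $[0,1]$ has $\|g\|_p^q\le(\mathbb Eg)^{q/p}$, and hence
$$\mathbb E\big(\mathbb E[g\mid\mathbf x_{\mathbf S}]\big)^q\le(\mathbb Eg)^{1+\min\{\tau,\tau_0\}},\qquad\tau\ge0. \tag{S.10}$$
The case $\tau>\tau_0$ follows from the case $\tau=\tau_0$ by Jensen's inequality, since fewer bits are kept.

### S3.3 Revealing the bits in random order

Let $f$ be a nondecreasing function of the bits with values in $[0,1]$. Let $\nabla_jf$ be its increment in bit $j$, and put $m_j=\mathbb E\nabla_jf$ and $I_j=\pi_jm_j$. Suppose that every $I_j\le e^{-\ell'}$, where $\ell'>0$.

Give bit $j$ an independent exponential clock of rate $r_j$, and reveal the bits in decreasing order of their clocks. If the clock of bit $j$ equals $\tau$, the set $\mathbf S$ of earlier bits has the law used in (S.10).

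When bit $j$ is revealed, the conditional mean of $f$ moves to one of two values. These differ by $\Delta_j=\mathbb E[\nabla_jf\mid\mathbf x_{\mathbf S}]$. Bits with $m_j=0$ contribute nothing. For the others, let $\ell_j=r_j+\log(1/m_j)\ge\ell'$. Then (S.10) gives
$$\mathbb E\Delta_j^q\le m_j\int_0^\infty r_je^{-r_j\tau}m_j^{\min\{\tau,\tau_0\}}\,d\tau\le m_j\Big(\frac{r_j}{\ell_j}+e^{-\tau_0\ell_j}\Big)\le m_j\,\frac{r_j+1/\tau_0}{\ell'}.$$
Also $\mathbb E\Delta_j^q\le m_j$.

Apply (S.8) at each step and sum. With $C=2/\gamma^2+1/\tau_0$, this yields
$$J_\gamma(\mathbb Ef)-\mathbb EJ_\gamma(f)\le\frac{\gamma^{-2\gamma}}{1-4\gamma}\sum_jI_j\min\Big\{1,\frac{\log(1/\pi_j)+C}{\ell'}\Big\}. \tag{S.11}$$

### S3.4 Encoding the estimates by bits

Now let $f$ be a nondecreasing Lipschitz function of $\mathbf L_1,\dots,\mathbf L_n$ with values in $[0,1]$. Suppose that $\mathbb E\partial_if\le\ell^2e^{-\ell}$ for every $i$. Put $\ell'=\ell-2\log\ell$, $d=1/\ell$ and $\eta=e^{-d}$. Below, "large $\ell$" depends only on $\gamma$.

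**The encoding.** Take an integer $k_*$ with $\eta^{k_*}\le1/2$. The positive cells are $[kd,(k+1)d)$ for $0\le k<k_*$, and $[k_*d,\infty)$. The negative cells are their reflections. Let $\bar f$ be the conditional expectation of $f$ given the cells of all agents.

Give each agent a fair sign bit, $k_*$ upper bits and $k_*$ lower bits. On each side, bit $k$ is *active* with probability
$$\pi_k=\frac{\eta^k}{1+\eta+\dots+\eta^k}\quad(1\le k<k_*),\qquad\pi_{k_*}=\eta^{k_*}.$$
These probabilities satisfy
$$\pi_k\le\tfrac12,\qquad\log(1/\pi_k)\le kd+\log(2\ell),\qquad\prod_{k\ge j}(1-\pi_k)=1-\eta^j.$$

The sign bit selects a side. The largest active index on that side, or zero if there is none, selects the cell. By the product formula, the cell has the correct law. Code active upper bits as $1$ and active lower bits as $0$. Then $\bar f$ is nondecreasing in all the bits.

**The influences of the bits.** Define the *cost* of an agent as the sum, over her bits, of $I\min\{1,(\log(1/\pi)+C)/\ell\}$, where $I$ and $\pi$ are the parameters of the bit. For agent $i$, each $I$ and the cost are linear in the cell averages of $\varphi_i=\mathbb E[f\mid\mathbf L_i]$. Moreover,
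$$\varphi_i(x)=\text{const}+\int\mathbf 1\{x>u\}\,\varphi_i'(u)\,du.$$
It is thus enough to consider steps, and by symmetry only those with $u\ge0$.

For the step at a grid point $jd$, the sign bit has $I=\lambda(jd)$. If $j\ge1$, upper bit $k\ge j$ has
$$I=\frac{1-\eta^j}2\cdot\frac{\pi_k}{1-\pi_k}=\frac{1-\eta^j}{1-\eta^k}\,\mathbb P[\mathbf L_i\in\text{cell }k]\le\mathbb P[\mathbf L_i\in\text{cell }k].$$
All other bits have $I=0$. In particular, every bit has $I\le\lambda(jd)$. Since $\mathbb E[\mathbf L_i\mid\mathbf L_i>jd]=jd+1$, Jensen's inequality bounds the cost by
$$\lambda(jd)\Big[\min\Big\{1,\frac{jd+1+\log(2\ell)+C}\ell\Big\}+\frac{\log2+C}\ell\Big].$$

The cell average of a step at $u$ is a convex combination of the steps at the endpoints of its cell, where the step at infinity is zero. Taking means shows that $\lambda(u)$ is the same combination of the endpoint values of $\lambda$. So every bit has $I\le\lambda(u)$. For large $\ell$, the cost is at most $(1+\gamma)\lambda(u)W_\ell(u)$, because $W_\ell\ge2\log\ell/\ell$.

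Integrate these bounds against $\varphi_i'$. Every bit of agent $i$ then has $I\le\mathbb E\partial_if\le e^{-\ell'}$, so (S.11) applies to $\bar f$. Writing $\mathcal E=\sum_i\mathbb E[W_\ell(\mathbf L_i)\,\partial_if]$, we obtain
$$J_\gamma(\mathbb Ef)-\mathbb EJ_\gamma(\bar f)\le\frac{\gamma^{-2\gamma}(1+\gamma)}{1-4\gamma}\cdot\frac\ell{\ell'}\;\mathcal E. \tag{S.12}$$

**The discretization error.** The squared $L^2$ distance between a step at $u$ and its cell average is at most $d\lambda(u)+\eta^{k_*}$. Along each coordinate, $f$ is a constant plus a mixture of steps of total mass at most one. Cauchy–Schwarz, and the projection inequality used in (S.2), give
$$\|f-\bar f\|^2\le\frac1\ell\sum_i\mathbb E\partial_if+n\eta^{k_*}.$$
Expand $J_\gamma(f)$ about $\bar f$. The linear term has mean zero, so (S.7) gives, for large $\ell$,
$$\mathbb EJ_\gamma(\bar f)-\mathbb EJ_\gamma(f)\le\frac{\|f-\bar f\|^2}{2\gamma}\le\gamma\,\mathcal E+\frac{n\eta^{k_*}}{2\gamma}.$$

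Add this to (S.12), let $k_*\to\infty$ and apply (S.7). The coefficient of $\mathcal E$ exceeds one, and it tends to one as $\ell\to\infty$ and then $\gamma\to0$. Dividing by it proves the following.

**Proposition.** *For every $\varepsilon>0$ there is $\ell_0$ such that the following holds for all $\ell\ge\ell_0$ and all $n$. If $f:\mathbb R^n\to[0,1]$ is nondecreasing and Lipschitz, and $\max_i\mathbb E\,\partial_if(\mathbf L)\le\ell^2e^{-\ell}$, then*
$$(1-\varepsilon)\,J(\mathbb Ef)\le\mathbb EJ(f)+\sum_i\mathbb E\big[W_\ell(\mathbf L_i)\,\partial_if(\mathbf L)\big].$$

## S4 The worst case and its applications

### S4.1 Proof of Theorem 3(a)

We may assume $\varepsilon<1$. Write $s=s(\ell)$, $b=\varepsilon s$ and $\mathbf T=T(Q(\mathbf L))$. For real $t$, let
$$f=\min\{1,(\mathbf T-t)_+/b\},\qquad G(t)=1-\mathbb Ef.$$
Then
$$\mathbb P[\mathbf T\le t]\le G(t)\le\mathbb P[\mathbf T\le t+b],\qquad G'(t)=\frac{\mathbb P[t<\mathbf T<t+b]}b.$$

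Since $s\ge(2\log\ell/\ell)\sup Q'$, we have $\mathbb E\partial_if\le w_i\sup Q'/b\le\ell^2e^{-\ell}$ once $\ell$ is large in terms of $\varepsilon$. So the Proposition applies.

The first term on its right side is at most $bG'(t)$, because $J\le1$ and $J(0)=J(1)=0$. The second is at most $sG'(t)$, because $W_\ell Q'\le s$ and $\sum_i\partial_iT=1$. Thus, wherever $0<G<1$,
$$\frac{d}{dt}z(G(t))=\frac{G'(t)}{J(G(t))}\ge\frac{1-\varepsilon}{(1+\varepsilon)s}.$$

On the interval $[\xi_p,\xi_{p'}-b]$, if it is nonempty, $G$ lies in $[p,p']$. Integrating over it gives
$$\xi_{p'}-\xi_p\le\frac{1+\varepsilon}{1-\varepsilon}\,s\,\big(z(p')-z(p)\big)+\varepsilon s.$$
The same bound is trivial if the interval is empty. Starting from a smaller $\varepsilon$ gives the stated form. ∎

### S4.2 Proof of Theorem 3(b)

**Log-Laplace and Pareto.** In the first case $Q'=\sigma$. In the second, $Q'=\sigma$ for $u>0$, and $Q'=\sigma F/(1-F)\le\sigma$ for $u<0$. In both cases $s(\ell)=\sigma$.

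**Log-normal.** Here $Q'/\sigma$ is the Gaussian Mills ratio. It is bounded, and $Q'(u)\sim\sigma/\sqrt{2|u|}$ as $|u|\to\infty$. Hence
$$\sup_{|u|\le\ell}|u|\,Q'(u)\sim\sigma\sqrt{\ell/2},\qquad\sup_{|u|\ge\ell}Q'(u)\sim\sigma/\sqrt{2\ell}.$$
The term $2\log\ell$ in $W_\ell$ contributes only $O(\sigma\log\ell/\ell)$. So $s(\ell)\sim\sigma/\sqrt{2\ell}$.

**Sharpness.** The maximum of $N$ errors has $\omega=1/N$. Its $p$-quantile is $Q(u_p)$, where $(1-e^{-u_p}/2)^N=p$. This gives
$$u_p=\log(N/2)-\log\log(1/p)+o(1).$$
For $1/2\le p<p'$, we have $u_{p'}-u_p\to z(p')-z(p)$. In all three cases $Q'\sim s(\log N)$ uniformly on $[u_p,u_{p'}]$. So the maximum attains the upper bound of part (a) in the limit. ∎

### S4.3 Proof of the Corollary

(a) A neutral process has median $\mu$, so Theorem 2 gives $T_n(\mathbf y)\to\mu$ in probability. The simple average converges to $\theta e^{\mu+\sigma^2/2}$. The smaller limit, $\theta e^\mu$, is the closer to $\theta$ exactly when the midpoint of the two limits exceeds $\theta$. This is the condition $\mu>\mu^*$. For $\mu<\mu^*$ it is strictly farther.

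(b) If $\sigma_n=o(\sqrt{\log n})$, Theorem 3 with $\ell=\log n$ shows that every fixed quantile approaches the median, which is zero. Otherwise, take $u=\log n$ in (S.6). The two events separate the values of the midrange by at least $(1+o(1))\,\sigma_n/(2\sqrt{2\log n})$, so the midrange is not wise. ∎

For comparison, take log-Laplace estimates with $\mu=0$ and $\sigma<1$. The simple average converges to $\theta/(1-\sigma^2)$, so the median has $\Omega_n\to1$. The midrange converges in law to $\sigma/2$ times a difference of independent Gumbel variables, so its $\Omega_n$ has a limit strictly between zero and one. Both processes are neutral and egalitarian.

### S4.4 The least powerful test

Consider $n$ independent Gaussian observations with unit variance. Let $\mathcal C\subset\mathbb R^n$ be an increasing critical region, invariant under a transitive permutation group, with fixed level $\beta\in(0,1/2)$ at mean zero. Then
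$$T(y)=\sup\{t:y-t(1,\dots,1)\in\mathcal C\}$$
is an egalitarian influence process. The power at mean $t$ is $\mathbb P[T(\mathbf y)>-t]$, with $\mathbf y$ standard Gaussian.

Fix $x>0$, and let $\beta'$ be the power at $t=x/\sqrt{2\log n}$. Then $\xi_{1-\beta}=0$ and $\xi_{1-\beta'}=-t$. If $\beta'\le1/2$, Theorem 3 gives
$$x\le\log\frac{\log(1-\beta')}{\log(1-\beta)}+o(1).$$
Hence, uniformly over all such tests,
$$\beta'\ge\min\big\{\tfrac12,\ 1-(1-\beta)^{e^x}\big\}-o(1).$$
By section S4.2, the second expression in the minimum is the limiting power of the test that rejects when the largest observation is large.
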